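\documentclass[letterpaper, 11pt, fleqn]{article}
\usepackage{amsfonts,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill\rule{1.2ex}{1.2ex}\par\medskip}
\newcommand{\e}{{\rm e}}
\newcommand{\whp}{w.h.p.}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{{\bf 1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{The Adiabatic Algorithm on Random Exact Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations by Farhi et al.\ suggested that the quantum adiabatic algorithm solves random instances of EC3, or Positive 1-in-3 SAT, in polynomial time. We analyze their Hamiltonian on both of the distributions they used. Let $\ell(n)=\ln\ln n/\ln\ln\ln n$. For random instances with a unique solution, we show that \whp\ the minimum spectral gap is $n^{-\Omega(\ell(n))}$, and every monotone schedule that stays within distance $n^{-2}$ of the ground state takes time $n^{\Omega(\ell(n))}$. For uniformly random instances with any fixed number $r>0$ of clauses per variable, we bound the success probability itself: with the linear schedule, the algorithm \whp\ needs time $n^{\Omega(\ell(n))}$ to find an optimal assignment. If $r<1/6$ then time $n^{O(\ln\ln n)}$ suffices, so in this range its running time is $n^{(\ln\ln n)^{1+o(1)}}$.
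\end{abstract}

\section{Introduction}

The quantum adiabatic algorithm attacks a constraint satisfaction problem by moving slowly from a Hamiltonian whose ground state is easy to prepare to one whose ground states are the solutions. Much of the interest in it dates from the simulations of Farhi et al.~\cite{farhi}. On random instances of an NP-complete problem, with up to 20 variables, the running time appeared to grow only quadratically.

That problem was EC3, a form of Exact Cover. A formula $\phi$ is a sequence of $m$ clauses, each consisting of three of $n$ boolean variables. A clause is satisfied if it contains exactly one true variable. Let $d_j$ be the degree of variable $j$, i.e., the number of clauses containing it, and let $X_j$ be the operator that flips it. Let $H_P$ be the diagonal operator that counts violated clauses. The Hamiltonian of~\cite{farhi} is
\begin{equation}
H(s)=(1-s)H_B+sH_P, \qquad H_B=\sum_j w_j d_j\,\frac{1-X_j}{2},
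\end{equation}
with all weights $w_j=1$. Table~\ref{algotab} shows the algorithm. The {\em gap} of $H(s)$ is the difference between its two lowest eigenvalues.

\begin{table}[t]
\noindent\rule{\textwidth}{1pt}
\begin{tabbing}
prepare the uniform superposition $\Psi(0)$ of all $2^n$ assignments; \\
evolve it by $i\,d\Psi/dt=H(t/T)\,\Psi$ for $0\le t\le T$; \\
measure every variable and output the result.
\end{tabbing}
\noindent\rule{\textwidth}{1pt}
\caption{The adiabatic algorithm with the linear schedule and running time $T$.}
\label{algotab}
\end{table}

Farhi et al.\ used two distributions. In both, we draw clauses uniformly with replacement. In the {\em uniform model} we draw $m=\lfloor rn\rfloor$ clauses. In the {\em unique-solution model}, from which the quadratic fit was obtained, we add clauses until at most one solution remains, and start over if none does.

Kalapala and Moore~\cite{km} showed that uniform formulas are \whp\ satisfiable for $r<0.546$, and estimated the threshold at $0.62$. They raised the question of whether the simulations reflect the asymptotic behavior of the algorithm, given that it fails on specially designed instances; see also~\cite{vmv,reichardt}. Young, Knysh and Smelyanskiy~\cite{yks} later found numerical evidence of a first-order transition on instances with a unique solution. Altshuler, Krovi and Roland~\cite{akr} argued from perturbation theory that uniform formulas near the threshold have exponentially small gaps close to $s=1$, an argument which Knysh and Smelyanskiy~\cite{ks} disputed. We know of no earlier proof of a superpolynomial bound in either model.

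Our main result is that the gap is superpolynomially small in the unique-solution model. Farhi et al.~\cite{paths} proposed to escape small gaps by retrying with randomly rescaled fields, so we allow for this as well. Write $\ell(n)=\ln\ln n/\ln\ln\ln n$.

\begin{theorem}
\label{thm:gap}
There is a constant $c>0$ with the following property. Let $\phi$ be drawn from the unique-solution model, and let ${\cal W}$ be a set of at most $2^{n^{1/3}}$ weight vectors in $[1/2,3/2]^n$, chosen independently of $\phi$. Then \whp, for every $w\in{\cal W}$:
\begin{enumerate}
\item the gap of $H(s)$ is at most $n^{-c\ell(n)}$ for some $s=1-o(1)$;
\item if $s(t)$ is a continuous, piecewise smooth, nondecreasing schedule with $s(0)=0$ and $s(T)=1$, and the state stays within distance $n^{-2}$ of the ground state of $H(s(t))$ up to a phase, then $T\ge n^{c\ell(n)}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:gap} does not exclude a run that leaves the ground state and still finds the solution. In the uniform model we can exclude this too. The next two theorems concern the algorithm of Table~\ref{algotab} with all $w_j=1$. An assignment is {\em optimal} if it violates as few clauses as possible.

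\begin{theorem}
\label{thm:lower}
For every $r>0$ and $0<\eps<1$ there is a $c>0$ such that \whp\ in the uniform model, for all $T\le n^{c\ell(n)}$, the algorithm outputs an optimal assignment with probability at most $\exp(-n^{1-\eps})$.
\end{theorem}

\begin{theorem}
\label{thm:upper}
For every $r<1/6$ there is a $C$ such that \whp\ in the uniform model, for all $T\ge n^{C\ln\ln n}$, the algorithm outputs an optimal assignment with probability $1-o(1)$.
\end{theorem}

Thus polynomially many runs of polynomial length fail even at densities where the greedy algorithm of~\cite{km} succeeds.

Our proofs find rare subformulas with $o(\ln n)$ variables in which a weak field favors a wrong assignment. Such perturbative crossings were described by Amin and Choi~\cite{ac} and in~\cite{akr,paths}. Rare regions are known to control the gap of random Ising chains~\cite{fisher,reichardt}, although the review~\cite{lmss} considered them unlikely to matter on long-range graphs.

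The main difficulty in Theorem~\ref{thm:gap} is that the model is conditioned on a very unlikely event, and our subformulas are coupled to a remainder about which we know almost nothing. We show that they occur by a switching argument in the spirit of Kesten's pattern theorem~\cite{kesten}. We then compare the ground energies of $2^{\sqrt n}$ equally likely formulas, and show that at most one of them avoids a crossing. This step develops the idea, from~\cite{akr,paths}, of penalizing whichever assignment the field prefers.

\section{Stars and tunneling}

Before turning to random formulas, we describe the subformula behind Theorems~\ref{thm:gap} and~\ref{thm:lower}. For $s>0$ let $\lambda=(1-s)/(2s)$. Up to an additive constant $H(s)=sH_\lambda$, where
\[
H_\lambda=H_P-\lambda V, \qquad V=\sum_j w_jd_jX_j .
\]
Thus $H_\lambda$ has one term for each clause, namely the indicator that it is violated minus $\lambda\sum w_jX_j$, summed over its three variables. We identify functions of the assignment $x$ with diagonal operators. We say that $G\ge a$ {\em on} a set of assignments if $\la\chi|G|\chi\ra\ge a\|\chi\|^2$ for all $\chi$ supported there.

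Let $D$ be a large integer, and set
\[
K=\lfloor \ln D/\ln\ln D\rfloor, \qquad \eta=D^{-DK/1000}.
\]
Note that $K\ln K\le\ln D$. If $D\ln D=\Theta(\ln n)$ then $\eta=n^{-\Theta(\ell(n))}$.

A {\em leaf clause} on a variable $a$ is a clause $\{a,y,z\}$ with two new variables $y,z$. An {\em arm} at $u$ consists of a {\em top clause} $\{u,a,b\}$ with $a,b$ new, together with $K$ leaf clauses on $a$ and $K$ on $b$. Its $4K+2$ variables other than $u$ are {\em arm variables}. A {\em star} with center $u$ consists of $D$ arms at $u$.

Suppose an arm is satisfied. If $x_u=1$, then $a$ and $b$ are false and every pair $y,z$ contains a true variable. If $x_u=0$, then one of $a,b$ is true and its $K$ pairs are all false. These two kinds of solution are therefore at Hamming distance more than $K$.

Let $f_i(x)$ be the Hamming distance from the arm variables of arm $i$ to the nearest solution with $x_u=0$, truncated at $K$. Set $\theta_u=\sum_i f_i/(DK)\in[0,1]$. This depends only on the arm variables, and one flip changes it by at most $1/(DK)$. A satisfied arm has $f_i=Kx_u$, so
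\begin{equation}
\label{barrier}
\mbox{the number of violated clauses in the star is at least } D\,|\theta_u-x_u| .
\end{equation}

The next lemma, an estimate of Agmon type, says that this barrier is hard to cross. Let $\rho$ be either $\min(\theta_u,1-\theta_u)$ or $1-\theta_u$. Let $\Pi_0=I$, and for $j\ge1$ let $\Pi_j$ be the indicator of $DK(\rho-1/200)>j-1$. Define
\[
\|\chi\|_*=\max_{j\ge0}D^{j/4}\|\Pi_j\chi\| .
\]
From the definition, and since $\Pi_jV=\Pi_jV\Pi_{j-1}$ for $j\ge1$,
\begin{equation}
\label{starnorm}
\|\one[\rho\ge1/110]\,\chi\|\le\eta\|\chi\|_*, \qquad \|V\chi\|_*\le D^{1/4}\|V\|\,\|\chi\|_* .
\end{equation}

\begin{lemma}
\label{lem:tunnel}
Suppose a formula contains a star whose arm variables have total degree $O(DK)$, and $\lambda\le D^{-1/3}$. Let $G$ be $H_\lambda$ plus a real diagonal operator, and suppose $G\ge D/500$ on $\{\rho>1/200\}$. Then for large $D$, every vector $\chi$ satisfies
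\[
\|\chi\|_*\le\max\bigl(\|\chi\|,\ 1000\,\|G\chi\|_*/D\bigr).
\]
\end{lemma}

\begin{proof}
Only flips of arm variables contribute to $\Pi_jG(I-\Pi_j)$. So for $j\ge1$,
\[
\frac{D}{500}\|\Pi_j\chi\|\le\|\Pi_jG\Pi_j\chi\|\le\|\Pi_jG\chi\|+O(\lambda DK)\,\|\Pi_{j-1}\chi\| .
\]
Since $\lambda KD^{1/4}=o(1)$, this gives $D^{j/4}\|\Pi_j\chi\|\le500\|G\chi\|_*/D+\|\chi\|_*/2$. The maximum defining $\|\chi\|_*$ is attained either at such a $j$ or at $j=0$.
\end{proof}

\section{The bound on the gap}

This section proves Theorem~\ref{thm:gap}. We first simplify the distribution, then show that it produces many stars of a special form, and finally analyze the Hamiltonian.

\subsection{The distribution}

Give each sequence of $m$ clauses with exactly one solution the mass ${n\choose3}^{-m}$, where $m$ is arbitrary. Let $Z$ be the total mass and $\mu$ the normalized measure. Then $Z$ is the expected number of steps at which an endless sequence of random clauses has exactly one solution.

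A fixed assignment satisfies a random clause with probability at most $4/9+o(1)\le1/2$. Hence $Z$ is at most twice the probability that there is any such step. It follows that the unique-solution model gives each $\phi$ probability at most $2\mu(\phi)$, so it suffices to prove the theorem for $\mu$. We call a variable true or false according to its value in the solution.

\begin{lemma}
\label{lem:typical}
There are positive constants $C_1,B_0,\delta$ such that \whp\ under $\mu$, $n/3\le m\le C_1n$ and at least $\delta n$ true variables have degree at most $B_0$.
\end{lemma}

\begin{proof}
We first show that $Z\ge\e^{-O(n)}$. The clauses $\{1,2,3\}$, $\{1,2,4\}$, $\{1,3,4\}$ force the values $1,0,0,0$. For each $j\ge5$ add a clause, consisting of $j$ and two earlier variables, which forces $j$ to be true if it is odd and false if it is even. There are $\Omega(j^2)$ choices for this clause, and $(n-1)!$ orders for the resulting clauses. So $Z\ge(n-1)!\,n^{-3(n-1)}\prod_{j\ge5}\Omega(j^2)=\e^{-O(n)}$.

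Every variable must occur in a clause, so $m\ge n/3$. The formulas with $m>C_1n$ have mass at most $\sum_{m>C_1n}2^{n-m}$. Those with fewer than $2\delta n$ true variables have mass at most $\sum_{m\ge n/3}2^n(6\delta)^m$. Both are $o(Z)$ for suitable $C_1$ and $\delta$. The degrees of the true variables sum to $m$, so we can take $B_0=C_1/\delta$.
\end{proof}

\subsection{Traps}

A {\em lock} on a variable $z$ is a clause $\{p,z,q\}$ with $p,q$ new. We call $p$ its {\em port}. Take a star with center $u$. In each arm, put a lock on $b$ and on the variable $z$ of each leaf clause. A {\em trap} is this formula together with one of two {\em anchors}:
\begin{itemize}
\item type 0: a lock on $u$;
\item type 1: a clause $\{u,z_1,z_2\}$ with locks on the new variables $z_1,z_2$, and also $D$ leaf clauses on $u$ with no locks, which we call {\em free leaves}.
\end{itemize}
Variables other than ports are {\em internal}. A trap of type $\tau$ has two properties.
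\begin{itemize}
\item[(a)] If all its ports are true, then all locked variables are false, and it has exactly one solution. In this solution $x_u=\tau$.
\item[(b)] For any values of the ports, the same solution works once we set $x_q=1-x_p$ in each lock.
\end{itemize}

Let $B=B_0+1$. A formula with a unique solution {\em contains} a trap if it contains its clauses, the internal variables occur in no other clause, and the ports are true and have degree at most $B$. We allow ports to coincide with one another. A trap is determined by its center, since the role of each variable can be read off from degrees and values as we move outward.

For large $D$, two traps with different centers share no clause. To see this, note that the center is the only variable of a trap with degree above $K+2$, so the second trap has a clause outside the first. If it also had a clause inside, one of its internal variables would lie in a clause of each kind. That variable would be a port of the first trap, hence true with degree between $2$ and $B$. But a true internal variable has degree $1$ or at least $K+1$. In particular, a port of one trap is never internal to another.

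\begin{lemma}
\label{lem:pattern}
Let $D$ be the largest integer with $D\ln D\le c_1\ln n$, where $c_1>0$ is a small enough constant. Then \whp\ under $\mu$ there are at least $\sqrt n$ traps of each type.
\end{lemma}

\begin{proof}
Fix a type, and say that its trap has $M$ clauses, $N$ internal variables and $P$ ports. It is a tree, so $N+P=2M+1=O(DK)$. Let ${\cal A}$ be the set of formulas that satisfy the conclusion of Lemma~\ref{lem:typical} and have fewer than $\sqrt n$ traps of this type.

Given $\phi\in{\cal A}$, choose distinct true variables $i_1,\ldots,i_N$, $j_1,\ldots,j_N$, $p_1,\ldots,p_P$ of degree at most $B_0$. Replace every occurrence of each $j_t$ by $i_t$. Two true variables never share a clause, so the result is a formula on the remaining variables, and it has exactly one solution. Now build a trap with internal variables $j_t$ and ports $p_t$, inserting its clauses anywhere in the sequence. By (a), the new formula $\phi'$ has exactly one solution. There are at least $\e^{-O(M)}n^{2N+P+M}$ ways to do all this, and $\mu(\phi')\ge n^{-3M}\mu(\phi)$.

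A trap of $\phi'$ that avoids the chosen variables is a trap of $\phi$, and each variable lies in at most $B$ traps. So $\phi'$ has at most $2\sqrt n$ traps of our type. To recover $\phi$ and our choices from $\phi'$, it suffices to specify:
\begin{itemize}
\item the center of the new trap, in at most $2\sqrt n$ ways;
\item its labeling, by ordering the clauses at each internal variable and the variables in each clause, in $\e^{O(D\ln D+DK\ln K)}=\e^{O(D\ln D)}$ ways;
\item the variables $i_t$, and which of their occurrences came from $j_t$, in at most $(4^{B_0}n)^N$ ways.
\end{itemize}
Therefore $\mu({\cal A})\,n^{2N+P-2M}\le n^{N+1/2}\,\e^{O(D\ln D)}$. Since $N+P-2M=1$, we get $\mu({\cal A})\le n^{-1/2}\e^{O(D\ln D)}$, which is $o(1)$ for small $c_1$.
\end{proof}

Fix this $D$. Let ${\cal T}$ be the set of formulas with $m\le C_1n$ and at least $\sqrt n$ traps of each type.

Given centers $u$ of type 1 and $v$ of type 0, we {\em swap} them by exchanging $u$ and $v$ in the clauses of their two anchors. By (b), the formula without these two traps has only one solution on the remaining variables. By (a), the swapped formula then has exactly one solution as well. It has a trap of type 0 at $u$ and one of type 1 at $v$, and all other traps are unaffected. Since a swap can be undone by a swap, it creates no further traps. Thus swaps preserve $\mu$, the set of centers, and the number of traps of each type.

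\subsection{The barrier}

Fix $\phi\in{\cal T}$ and $w\in[1/2,3/2]^n$. Let $\lambda_0=D^{-1/3}$ and $0\le\lambda\le\lambda_0$. Let $E$ be the ground energy of $H_\lambda$, and let $G=H_\lambda-E$. The ground state $\psi$ is unique and nonnegative, by the Perron--Frobenius theorem if $\lambda>0$ and by uniqueness of the solution if $\lambda=0$. Hence it is smooth in $\lambda$. Call a quantity {\em negligible} if its size is at most $n^{O(1)}\eta$.

We claim that every trap, with center $u$ say, satisfies
\begin{equation}
\label{robust}
G\ge D\,|\theta_u-x_u|-O(\lambda DK),
\end{equation}
whatever the rest of the formula may be. Let $E_{\rm out}$ and $\omega\ge0$ be the ground energy and a ground state of the terms for the clauses outside the trap. Use the trial state $\sum_x\omega(x)|x,e(x)\ra$, where $e(x)$ is the assignment to the internal variables given by (b). Since $e(x)$ depends only on the ports, the only outside terms whose expectations change are the fields on the ports. The terms of the trap have expectation at most $0$. So $E\le E_{\rm out}+O(\lambda DK)$. On the other hand,~\eqref{barrier} gives $H_\lambda\ge E_{\rm out}+D|\theta_u-x_u|-O(\lambda DK)$, proving~\eqref{robust}.

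Since $\lambda K=o(1)$, Lemma~\ref{lem:tunnel} applies to each trap with $\rho=\min(\theta_u,1-\theta_u)$. Let ${\cal L}$ be the span of the eigenvectors of $G$ with eigenvalue at most $2$, and let $a$ be the maximum of $\|\chi\|_*$ over unit vectors in ${\cal L}$. The lemma gives $a\le\max(1,2000a/D)$, so $a\le1$.

Let $\tau_u$ be the type of the trap at $u$, and let
\[
\Omega=\{x:\ |\theta_u(x)-\tau_u|\le1/100\mbox{ for every center }u\}.
\]
If a single flip enters or leaves $\Omega$, then both assignments have $\rho\ge1/110$ for some trap. By~\eqref{starnorm}, and since $\|V\|=O(n)$,
\begin{equation}
\label{flux}
[G,\one_\Omega]\,\chi\ \mbox{ is negligible for every unit vector }\chi\in{\cal L}.
\end{equation}
In particular $G\one_\Omega\psi$ is negligible.

Let $\pi(\lambda)=\|\one_\Omega\psi\|^2$. The solution lies in $\Omega$, so $\pi(0)=1$. The vector $\one_\Omega\psi-\pi\psi$ is orthogonal to $\psi$ and has squared norm $\pi(1-\pi)$. By the variational principle,
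\begin{equation}
\label{cheeger}
\pi(1-\pi)\cdot{\rm gap}(H_\lambda)\ \mbox{ is negligible.}
\end{equation}
It remains to show that the ground state has left $\Omega$ when $\lambda=\lambda_0$.

\subsection{The exchange}

Set $\lambda=\lambda_0$ and define
\[
U(\phi)=E+D\lambda^2\sum_{u:\,\tau_u=1}w_u^2 .
\]
A free leaf on a false variable has two solutions, and the field lowers its energy by mixing them. So if the ground state agrees with the anchors, moving the free leaves to false centers should lower the energy.

\begin{lemma}
\label{lem:exchange}
Suppose $\pi(\lambda_0)\ge1/n$, and $\phi'$ is obtained from $\phi$ by swapping a nonempty set of disjoint pairs of centers. Then $U(\phi')<U(\phi)$.
\end{lemma}

\begin{proof}
Let $\zeta=\one_\Omega\psi/\sqrt\pi$. It is a nonnegative unit vector, and $G\zeta$ is negligible. Expectations below are taken in $\zeta$.

We first estimate the fluctuations of a center $u$. Write $\zeta=|\tau_u\ra\alpha+|1-\tau_u\ra\beta$, and let $G_0,G_1$ be the corresponding diagonal blocks of $G$. Up to negligible errors,
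\[
G_0\alpha=\lambda w_ud_u\,\beta, \qquad G_1\beta=\lambda w_ud_u\,\alpha .
\]
By~\eqref{robust}, $\la\beta|G_1|\beta\ra\ge(0.99-o(1))D\|\beta\|^2$. Hence $\|\beta\|^2\le1.03\,(\lambda w_ud_u/D)^2=O(\lambda^2)$. Moreover, $G_1-G_0$ is diagonal with entries at most $d_u$, and $\alpha,\beta\ge0$. So, again up to a negligible error,
\[
d_u\la\alpha|\beta\ra\ge\la\alpha|G_1-G_0|\beta\ra=\lambda w_ud_u\,(\|\alpha\|^2-\|\beta\|^2).
\]
Thus $\la X_u\ra=2\la\alpha|\beta\ra\ge(2-o(1))\lambda w_u$. A center $v$ of type 0 has $d_v=D+1$, and the two estimates give
\begin{equation}
\label{center}
\la x_v\ra-\lambda w_v\la X_v\ra\le-(0.97-o(1))\,w_v^2\lambda^2\le-(w_v^2-0.1)\lambda^2 .
\end{equation}

Next let $\Lambda$ be the term of $H_\lambda$ for a free leaf $\{u,y,z\}$. For a constant $C$, the $8\times8$ matrix $\Lambda+C\lambda^2(1-x_u)$ has three eigenvalues near $0$, one for each solution, and five near $1$. By second-order perturbation theory the three are, up to $O(\lambda^3)$, the eigenvalues of
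\[
\lambda^2\bigl(C\,{\rm diag}(0,1,1)-(w_u^2+w_y^2+w_z^2)I-J\bigr).
\]
Here $J$ has zero diagonal and off-diagonal entries $2w_iw_j\le9/2$. Choose $C$ so that $C\,{\rm diag}(0,1,1)-J\ge-0.05$. Since $\la1-x_u\ra=O(\lambda^2)$,
\begin{equation}
\label{before}
\la\Lambda\ra\ge-(w_u^2+w_y^2+w_z^2+0.1)\lambda^2 .
\end{equation}

We now build a mixed trial state for $\phi'$, starting from $\zeta$. For each free leaf that moves from $u$ to $v$, discard its variables $y,z$ and replace them by the ground state of $\one[x_y=x_z]-\lambda(w_yX_y+w_zX_z)$. The energy of this state is $-(w_y+w_z)^2\lambda^2+O(\lambda^4)$. The indicator that $\{v,y,z\}$ is violated is at most $\one[x_y=x_z]+x_v$. So by~\eqref{center} the new term has expectation at most
\[
-\bigl((w_y+w_z)^2+w_v^2-0.1-o(1)\bigr)\lambda^2 .
\]
Comparing with~\eqref{before} and using $2w_yw_z\ge1/2$, each free leaf changes the energy by at most $(w_u^2-w_v^2-1/4)\lambda^2$.

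Each swap moves $D$ free leaves and alters two other clauses, and those two cost $O(1)$. All other terms keep their expectations, and $\la H_\lambda\ra-E$ is negligible. Hence $U(\phi)-U(\phi')$ is at least $D\lambda^2/4-O(1)$ per swap. This is positive, since $D\lambda^2=D^{1/3}$.
\end{proof}

Let $k=\lceil\sqrt n\,\rceil$. Draw $\phi$ from $\mu$, and if $\phi\in{\cal T}$, mark a uniformly random set of $k$ disjoint unordered pairs, each consisting of a center of each type. The number of possible markings is invariant under swaps. So swapping subsets of the marked pairs divides the marked formulas into families of $2^k$ equally likely members.

By Lemma~\ref{lem:exchange}, a member with $\pi(\lambda_0)\ge1/n$ is the strict minimizer of $U$ in its family, so each family has at most one. Hence
\[
\mu\bigl(\phi\in{\cal T}\mbox{ and }\pi(\lambda_0)\ge1/n\bigr)\le2^{-\sqrt n}.
\]
The set ${\cal T}$ does not depend on $w$, and $\mu({\cal T})=1-o(1)$. By the union bound, \whp\ $\pi(\lambda_0)<1/n$ for all $w\in{\cal W}$. Then $\pi(\lambda)=1/2$ for some $\lambda<\lambda_0$, and~\eqref{cheeger} proves part 1.

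For part 2, let $s_0$ correspond to $\lambda_0$. For $s\in[s_0,1]$ let $\widehat G=sG$, which is $H(s)$ minus its ground energy. Primes denote derivatives in $s$, so $\|\widehat G'\|=O(n)$. Define
\[
F=\exp\bigl(-(\ln n)^2\widehat G^2\bigr), \qquad Q=F\one_\Omega F .
\]
On ${\cal L}^\perp$ the norm of $F$ is at most $\e^{-(\ln n)^2}$, so $[H(s),Q]$ is negligible by~\eqref{flux}. Writing $F$ as a Gaussian average of the operators $\e^{it\widehat G}$ shows that $\|Q'\|=O(n\ln n)$.

Differentiating $F\psi=\psi$ and $\widehat G\psi=0$ gives $F'\psi=(I-F)\psi'$ and $\widehat G\psi'=-\widehat G'\psi$. Also $I-F=\widehat GR\,\widehat G$ for an operator $R$ with $\|R\|\le(\ln n)^2$. Therefore
\[
|\la\psi|Q'|\psi\ra|=2\,|\la F'\psi|\one_\Omega\psi\ra|\le2(\ln n)^2\,\|\widehat G'\|\,\|\widehat G\one_\Omega\psi\|,
\]
which is negligible.

In the evolving state, $d\la Q\ra/dt=i\la[H,Q]\ra+\dot s\,\la Q'\ra$. If that state stays within $n^{-2}$ of $\psi$, then $\la Q'\ra=O(\ln n/n)$. As $s$ is monotone, the second term integrates to $o(1)$. But $\la Q\ra=\pi+O(n^{-2})$ rises from $o(1)$ at $s_0$ to $1-o(1)$ at $s=1$. So $T$ is at least the inverse of a negligible quantity, which finishes the proof of Theorem~\ref{thm:gap}.

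\section{The lower bound}

We now prove Theorem~\ref{thm:lower}. From here on all $w_j=1$. The algorithm acts independently on each connected component of a formula, so we look for small trees on which it fails. We need two general estimates.

\begin{lemma}
\label{lem:crude}
If a formula has $M$ clauses and $N$ variables, all of positive degree, then the gap of $H(s)$ is at least $a=\e^{-M}((1-s)/4)^N$.
\end{lemma}

\begin{proof}
Let $s<1$. Every entry of $\e^{-(1-s)H_B}$ is at least $((1-s)/4)^N$. By the Trotter formula, every entry of $\e^{-H(s)}$ is at least $a$. Let $\psi>0$ be the normalized ground state and $E\ge0$ its energy. The matrix $\e^{-H(s)}-a|\psi\ra\la\psi|$ has nonnegative entries and the positive eigenvector $\psi$, so its spectral radius is $\e^{-E}-a$. Hence $\e^{-{\rm gap}}\le1-a$.
\end{proof}

The second is the usual adiabatic estimate, modified so that we can follow the ground state of a different Hamiltonian.

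\begin{lemma}
\label{lem:adiabatic}
Let $W$ be real and diagonal, and work in a subspace invariant under $W$, $H_B$ and $H_P$. Suppose that for $s\in[s_0,s_1]$ the operator $\widetilde H=H(s)+sW$ has ground energy $\widetilde E$, a real normalized ground state $\psi$, and gap at least $\gamma$. Suppose $\|\widetilde H'\|\le L$, where $\gamma\le1\le L$. Let $\chi\perp\psi$ solve $(\widetilde H-\widetilde E)\chi=\psi'$. If $\Psi$ evolves as in Table~\ref{algotab} and equals $\psi$ at $s_0$, then at $s_1$
\[
|\la\psi|\Psi\ra|\ge1-O\!\left(\frac{L^2}{\gamma^3T}\right)-\max_s\bigl(T\|W\psi\|+\|W\chi\|\bigr).
\]
\end{lemma}

\begin{proof}
After a change of phase, $\Psi'=-iT(H-\widetilde E)\Psi$. Then
\[
\la\psi|\Psi\ra'=\frac iT\la\chi|\Psi'\ra+s\la W\chi|\Psi\ra+isT\la W\psi|\Psi\ra .
\]
Integrate the first term by parts. We have $\chi=-R^2\widetilde H'\psi$, where the reduced resolvent $R$ obeys $\|R\|\le1/\gamma$ and $\|R'\|=O(L/\gamma^2)$. So $\|\chi\|$ and $\|\chi'\|$ are $O(L^2/\gamma^3)$.
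\end{proof}

\subsection{Three stars}

Let $\Gamma_D$ be the tree consisting of three stars and a central clause $\{u_1,u_2,u_3\}$ on their centers. We will see that the field makes all three centers true, violating the central clause. Let ${\cal S}$ be the space of states invariant under the automorphisms of each arm that fix its center. The algorithm stays in ${\cal S}$. Let $W=\sum_uW_u$, summed over the centers, where $W_u=D\cdot\one[\theta_u<1/2]$.

\begin{lemma}
\label{lem:meanfield}
For $0\le\lambda\le K^{-3}$ there is a unit vector $\Phi_\lambda$, supported on assignments with all three centers true, such that the following holds as $D\to\infty$, uniformly in $\lambda$. On ${\cal S}$, the operator $H_\lambda+W$ has gap at least $1/5$ and its ground state is within $o(1)$ of $\Phi_\lambda$. If $\lambda\ge D^{-1/2}$, the same is true of $H_\lambda$.
\end{lemma}

\begin{proof}
{\em One arm.} Let $A$ be the Hamiltonian of the arm variables of one arm when the center is fixed to true, and $A+\Delta$ when it is fixed to false. Thus $\Delta=1,-1,0$ when $x_a+x_b=0,1,2$ respectively. In either case the solutions form a single orbit. So at $\lambda=0$ there is one symmetric state of energy $0$, and all others have energy at least $1$.

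In second-order perturbation theory, each of $a$ and $b$ lowers this energy by $(K+1)\lambda^2$. A pair $y,z$ lowers it by $2\lambda^2$ if it is in the state $|00\ra$, and by $4\lambda^2$ if it is in the state $(|01\ra+|10\ra)/\sqrt2$. The remainder is $O(\lambda^3K^3)=O(\lambda^2)$. So the ground energies of $A$ and $A+\Delta$ are, respectively,
\begin{equation}
\label{armenergy}
e_1=-(10K+O(1))\lambda^2, \qquad e_0=-(8K+O(1))\lambda^2 .
\end{equation}

{\em One star.} Let $\nu=1-x_u$, $\kappa=\lambda(1+1/D)$ and $\bar\Delta=\sum_i\Delta_i/D$. The terms of a star, including the whole field on its center, sum to
\[
S=\sum_iA_i+D(\bar\Delta\,\nu-\kappa X_u).
\]
The lowest eigenvalue of $\sigma\nu-\kappa X_u$ is $g(\sigma)=(\sigma-\sqrt{\sigma^2+4\kappa^2})/2$. Hence
\[
S-2\nu\ \ge\ S_0:=\sum_iA_i+D\,g(\bar\Delta-2/D).
\]
For $\sigma\ge1/4$ we have $0\le g'(\sigma)=O(\lambda^2)$ and $g''(\sigma)=O(\lambda^2)$.

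For $0\le t\le1/10$ the operator $A+t\Delta$ has gap at least $1/2$. Its ground state $\xi$ is within $o(1)$ of the symmetric superposition of the solutions with $x_u=1$, so $\sigma=\la\xi|\Delta|\xi\ra=1-o(1)$. By the intermediate value theorem we can choose $t$ with $t=g'(\sigma)$. Then $t=O(\lambda^2)$, and
\[
\bar e:=\la\xi|A|\xi\ra+g(\sigma)\le e_1+O(\lambda^2)\le0 .
\]
Put every arm in the state $\xi$, and every center in the ground state of $\sigma\nu-\kappa X_u$. In this product state $\la S\ra=D\bar e$ for each star, and $\la W\ra=o(1)$ by Hoeffding's inequality. So the ground energies of both $H_\lambda$ and $H_\lambda+W$ are at most
\begin{equation}
\label{trial}
3D\bar e+1+o(1).
\end{equation}

We bound $S_0$ from below on three overlapping regions.

{\em Region 1: $\bar\Delta\ge1/2$.} Let $R_i=I-|\xi\ra\la\xi|$ on arm $i$, let ${\cal N}=\sum_iR_i$, and let $Y_i=\Delta_i-\sigma$. Expanding $g$ about $\sigma$ gives, on this region,
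\[
S_0\ge D\bar e+{\cal N}/2-O(\lambda^2)\Bigl(1+\frac1D\bigl(\textstyle\sum_iY_i\bigr)^2\Bigr).
\]
Since $\la\xi|Y_i|\xi\ra=0$, we have $Y_i=(I-R_i)Y_iR_i+R_iY_i$, and $\|Y_i\|\le2$. Let $\chi$ be a unit vector. The first parts, applied to $\chi$ and summed, have norm at most $2\sum_i\|R_i\chi\|\le2\sqrt{D\la{\cal N}\ra}$. For $i\ne j$ the second parts obey
\[
|\la R_iY_i\chi|R_jY_j\chi\ra|=|\la R_j\chi|Y_iY_j|R_i\chi\ra|\le4\|R_i\chi\|\,\|R_j\chi\|,
\]
so their sum has squared norm at most $4D+4D\la{\cal N}\ra$. Thus $(\sum_iY_i)^2\le16D({\cal N}+1)$, and on this region $S_0\ge D\bar e+{\cal N}/4-o(1)$.

{\em Region 2: $|\bar\Delta|\le3/4$.} The diagonal part of $\sum_iA_i$ is at least $D(1-\bar\Delta)/2$, and the rest has norm $O(\lambda DK)=o(D)$. Also $g(\sigma)\ge\min(\sigma,0)-\kappa$ for all $\sigma$. So here $S_0\ge D(1-|\bar\Delta|)/2-o(D)\ge D\bar e+1$.

{\em Region 3: $\bar\Delta\le-1/2$.} For $\sigma\le-1/2$ we have $g(\sigma)\ge\sigma-2\kappa^2$. So here
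\[
S_0\ge\sum_i(A_i+\Delta_i)-2-O(\lambda^2D).
\]
If $\lambda\ge D^{-1/2}$, then~\eqref{armenergy} gives $S_0\ge D\bar e+(2K-O(1))\lambda^2D-2\ge D\bar e+1$. For any $\lambda\le K^{-3}$, applying~\eqref{barrier} with $x_u=0$ gives instead $S_0+W_u\ge D\theta_u+W_u-o(D)\ge D\bar e+1$.

{\em Combining the regions.} We use the standard IMS localization formula. Take fixed Lipschitz functions $\omega_1,\omega_2,\omega_3$ of $\bar\Delta$, supported in the three regions, with $\sum_k\omega_k^2=1$. The $(x,x')$ entry of $S_0-\sum_k\omega_kS_0\omega_k$ is that of $S_0$ times $\frac12\sum_k(\omega_k(x)-\omega_k(x'))^2$. So this difference has norm $O(\lambda K/D)=o(1)$.

Let $\Phi_u$ be the state with $x_u=1$ and the arms in the normalization of $\omega_1\xi^{\otimes D}$. Since ${\cal N}\ge I-|\xi^{\otimes D}\ra\la\xi^{\otimes D}|$, we obtain
\[
S-\nu+W_u\ \ge\ \nu+S_0+W_u\ \ge\ D\bar e+\tfrac14\bigl(I-|\Phi_u\ra\la\Phi_u|\bigr)-o(1).
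\]
The central clause costs at least $1-\nu_1-\nu_2-\nu_3$. Let $\Phi_\lambda$ be the product of the three states $\Phi_u$. Summing over the stars,
\[
H_\lambda+W\ge3D\bar e+1+\tfrac14\bigl(I-|\Phi_\lambda\ra\la\Phi_\lambda|\bigr)-o(1).
\]
If $\lambda\ge D^{-1/2}$ then $W$ can be omitted throughout. Together with~\eqref{trial}, this proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:fail}
There is a constant $C_0$ such that, for large $D$ and $D^{C_0D}\le T\le\eta^{-1/2}$, the algorithm solves $\Gamma_D$ with probability at most $1/2$.
\end{lemma}

\begin{proof}
Let $s_1$ correspond to $\lambda=D^{-1/2}$. While $\lambda\ge K^{-3}$, Lemma~\ref{lem:crude} bounds the gap below by $\e^{-O(DK\ln K)}=D^{-O(D)}$, and the ground state lies in ${\cal S}$ since it is unique and positive. From there until $s_1$, the gap on ${\cal S}$ is at least $1/10$ by Lemma~\ref{lem:meanfield}. Apply Lemma~\ref{lem:adiabatic} with $W=0$. For large $C_0$, the state at $s_1$ is within $o(1)$ of the ground state of $H(s_1)$, up to a phase. By Lemma~\ref{lem:meanfield} it is also within $o(1)$ of the ground state of $H(s_1)+s_1W$.

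On $[s_1,1]$ apply Lemma~\ref{lem:adiabatic} with our $W$, $\gamma=1/10$ and $L=O(DK)$. Fix a center $u$ and let $\rho=1-\theta_u$. On $\{\rho>1/200\}$ we have $H_P+W\ge D/200$ by~\eqref{barrier}. Also $\lambda\|V\|=o(D)$, and the ground energy of $H_\lambda+W$ is at most $2$ by~\eqref{trial}. So Lemma~\ref{lem:tunnel} applies to $G=(\widetilde H-\widetilde E)/s$. Using it with~\eqref{starnorm} on the equations
\[
G\psi=0, \qquad sG\psi'=-(\widetilde H'-\widetilde E')\psi, \qquad sG\chi=\psi'
\]
in turn, we find that $\|\psi\|_*$, $\|\psi'\|_*$ and $\|\chi\|_*$ are at most $D^{O(1)}$.

Since $W_u$ is supported on $\{\rho>1/2\}$, it follows that $T\|W\psi\|+\|W\chi\|\le D^{O(1)}T\eta=o(1)$. Hence the final state is within $o(1)$ of $\Phi_0$, which violates the central clause.
\end{proof}

\subsection{Short runs, and counting}

Since $K\to\infty$, the ranges of $T$ in Lemma~\ref{lem:fail} overlap for consecutive large $D$. So for any constant $c_2>0$, the trees $\Gamma_D$ with $D\ln D\le c_2\ln n$ cover all $T$ from a constant $T_0$ up to $n^{\Omega(\ell(n))}$.

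For $T\le T_0$ we use one more tree. Start with a single clause containing a variable $u$. For $k$ rounds, where $k$ is even, put a leaf clause on each variable of degree 1. Let $Y_j$ be the number of true descendants of $u$ at depth $j$, so $Y_0=x_u$. Every solution has $Y_j+Y_{j+1}=2^j$, so $Y_k-x_u$ is the same in all solutions. If the algorithm fails with probability $q$, then by symmetry its output has $\Pr[x_u=1]=1/3+O(q)$. Hence
\[
{\rm Cov}(x_u,Y_k)=2/9+O(2^kq).
\]

We now use the Lieb--Robinson bound~\cite{lr,nsy} for time-dependent interactions of bounded strength, range and degree. It says that after time at most $T_0$, the Heisenberg evolution of a one-variable observable of norm 1 is within $C^j/j!$ of an operator supported within distance $j$, where $C$ depends only on these bounds and $T_0$. The initial state is a product state. So the covariance of $x_u$ with each of its $2^k$ descendants at depth $k$ is $k^{-\Omega(k)}$. For a large constant $k$, then, $q$ is bounded below by a positive constant for all $T\le T_0$.

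Each of our trees $\Gamma$ has some number $M=O(\ln n)$ of clauses and $N=2M+1$ variables. The expected number of components isomorphic to $\Gamma$ in the uniform model is
\[
\frac{(n)_N\,(m)_M}{|{\rm Aut}\,\Gamma|}\,{n\choose3}^{-m}{n-N\choose3}^{m-M}\ \ge\ \frac{n\,\e^{-O(M)}}{|{\rm Aut}\,\Gamma|},
\]
where $(n)_N$ is the falling factorial. For $\Gamma_D$, both $M$ and $\ln|{\rm Aut}\,\Gamma_D|$ are $O(D\ln D)$. So for small $c_2$ each of these expectations is at least $n^{1-\eps/3}$.

Changing one clause changes the number of such components by at most 6. By McDiarmid's inequality and the union bound, \whp\ every one of our trees occurs at least $n^{1-\eps/3}/2$ times. An optimal assignment solves every tree component. For each $T$ in our range, the algorithm fails on the copies of one of these trees independently, each with probability $\Omega(1)$. Its success probability is therefore $\exp(-\Omega(n^{1-\eps/3}))$, which proves Theorem~\ref{thm:lower}.

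\section{The upper bound}

For $r<1/6$, \whp\ every component has $O(\ln n)$ variables and at most one cycle~\cite{sps}. Consider a component with $N$ variables and $M\ge1$ clauses, so $M=O(\ln n)$.

We use Theorem 3 of Jansen, Ruskai and Seiler~\cite{jrs}. Suppose $H(s)$ is affine in $s$ with $\|H'\|\le L$, and a band of at most $k$ eigenvalues stays at distance at least $\gamma$ from the rest of the spectrum. Then a state that starts in the band leaves it with amplitude at most $(2kL/\gamma^2+7k^{3/2}L^2/\gamma^3)/T$. Here we can take $L=3M$.

For $s\le1-1/(20M)$, apply this to the ground state. By Lemma~\ref{lem:crude}, $\gamma\ge n^{-O(\ln\ln n)}$.

For larger $s$ we have $\|H(s)-H_P\|\le3/20$, and $H_P$ has integer spectrum. So the eigenvalues that tend to the minimum of $H_P$ form a band, containing the ground state, with $\gamma\ge1/2$ and $k\le2^N=n^{O(1)}$. At $s=1$ this band is spanned by the optimal assignments.

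If $T\ge n^{C\ln\ln n}$ with $C$ large, each component therefore fails with probability at most $n^{-2}$. The union bound gives Theorem~\ref{thm:upper}.

\section{Conclusion}

The gap of the Hamiltonian of~\cite{farhi} is \whp\ superpolynomially small on the unique-solution instances used to test it. On uniform formulas the linear schedule needs superpolynomial time at every positive density, and for $r<1/6$ our two bounds on the exponent differ by a factor of $O(\ln\ln\ln n)$. The subformulas responsible appear only for very large $n$, so there is no conflict with the simulations.

Several questions remain. We have not bounded the success probability of non-adiabatic runs in the unique-solution model. Our proofs also use clauses with two variables of degree 1, so they do not apply if such clauses are removed beforehand, as in~\cite{akr}. Finally, the running time near the satisfiability threshold may well be exponential, but proving this seems to require global information about the solutions.

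\end{document}
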